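# Sharp Bounds for the Stability and Sampling of Best $L_1$ Approximations

Claude

*Autonomous unpublished manuscript*

## INTRODUCTION

This paper determines how sensitive a best $L_1$ approximation is to a change in the function being approximated, and how many function values are needed to find it.

The starting point is the work of Wolfe [1] on smooth $N$-parameter families. Assuming a second derivative condition and that the error has only simple interior roots, he showed that the best approximation operator $P$ is single valued and Lipschitz on a $C^1$ neighborhood [1, Theorems 3 and 4]. His sufficient condition for a local minimum permits multiple roots [1, Corollary 3], and one may ask whether those two theorems permit them as well.

Under the assumptions below we show that uniqueness survives, but that for $N\ge3$ a single multiple root always destroys the Lipschitz property. On every small $C^1$ neighborhood, the exact Hölder exponent of $P$ with respect to the $C^s$ norm is then

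$$\alpha(s)=\frac{N}{2N-1-s}\quad(0\le s\le N-1),\qquad \alpha(s)=1\quad(s\ge N-1).$$

In Wolfe's norm the exponent is $N/(2N-2)$, and a Lipschitz bound requires exactly $N-1$ derivatives. The same exponents hold on balls about $0$ in $C^1$ for approximation by polynomials of degree less than $N$.

In both settings we also find the exact order of the error with which $Pg$ can be recovered from $M$ values of a function $g$ of bounded $C^r$ norm. We do this for fixed points and for adaptively chosen points. For example, for the best straight line and the unit ball of $C^1$, the two orders are $M^{-2/3}$ and $M^{-1}\log M$.

Continuous dependence in linear $L_1$ approximation was studied by Usow [2], Björnestål [3] and Kroó [4]. For Haar spaces and Lipschitz data, the strong uniqueness estimates of this theory give the exponent $1/2$ with respect to the $L_1$ norm (see [5, Section 9]). Kroó [6] studied the convergence rate of one particular method, best approximation on a finite point set. Newton-type algorithms are discussed in [7]. The sampling bounds of [8] concern a nearly minimal value of the error rather than the minimizer. To our knowledge the exponents $\alpha(s)$ and the sampling orders are new even for polynomials.

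We now describe the setting. Let $N\ge2$, let $S\subset\mathbb R^N$ be open, and let $A:S\to C[a,b]$ and $x_0\in S$ be given. As in [1], $A'(x,h)$ and $A''(x,h,k)$ denote derivatives with respect to the parameter. We assume that

**(A1)** $A(x)(t)$ is infinitely differentiable on $S\times[a,b]$;

**(A2)** for $h\ne0$, $A'(x_0,h)$ has at most $N-1$ roots in $[a,b]$, counting multiplicities;

**(A3)** the $L_1$ closure of $A(S)$ is approximatively compact (minimizing sequences have cluster points in it), and $x_\nu\to x_0$ whenever $A(x_\nu)\to A(x_0)$ in $L_1$.

The first two conditions ask for more regularity than [1] does. All three hold for polynomials, and at the nondegenerate points of the usual rational and exponential families (for (A3), see [1, Remarks 1 and 5]). Best approximations are taken from the closure of $A(S)$.

Let $f\in C^\infty[a,b]$ and $e=A(x_0)-f$. We say that $f$ satisfies **(H)** if $A(x_0)$ is its unique best approximation, $e$ has finitely many roots, and the form

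$$Q(h,k)=2\sum_j\frac{A'(x_0,h)(t_j)\,A'(x_0,k)(t_j)}{|e'(t_j)|}+\int_a^b\operatorname{sgn}(e)\,A''(x_0,h,k)\,dt$$

is positive definite. Here the $t_j$ are the simple roots of $e$ in $(a,b)$, and other roots are allowed. The factor $2$ is missing from the formula printed in [1]. Positivity of the printed form implies that of $Q$.

We write $\|\cdot\|$ for the uniform norm and $\|g\|_{C^s}=\sum_{j\le s}\|g^{(j)}\|$, where $s$ is an integer. Positive constants $c,C$ may depend on the family, the class of functions and the orders of smoothness. The notation $X\asymp Y$ means $cY\le X\le CY$.

Call $x$ *critical* for $g$, with *signature* $\sigma$, if

$$|\sigma|\le1,\qquad \sigma\cdot(A(x)-g)=|A(x)-g|,\qquad \int_a^b\sigma A'(x,k)\,dt=0\quad\text{for all }k.$$

We need two standard facts. The first is the usual characterization of best $L_1$ approximations [9], applied to the tangent space.

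**LEMMA 1.** *If $A(x)$ is a best approximation to $g$, then $x$ is critical for $g$.*

**LEMMA 2.** *Let $x\neq y$ be near $x_0$ (arbitrary, in the polynomial case), and put $u=A(x)-A(y)$. Then $\|u\|\asymp|x-y|$. For $\lambda>0$, the set $\{|u|\le\lambda\}$ is covered by at most $C$ intervals of total length at most $C(\lambda/\|u\|)^{1/(N-1)}$.*

Indeed, by (A1) and (A2), $[a,b]$ splits into a bounded number of intervals on each of which $|u^{(j)}|\ge c|x-y|$ for some $j<N$. Rolle's theorem and the usual divided difference estimate apply on each piece.

The next example shows that (H) is compatible with a multiple root in every family under consideration.

**EXAMPLE 1.** By the Hobby–Rice theorem [10] and (A2), there is a polynomial $\pi$ of degree $N$, with $N$ simple roots in $(a,b)$, whose sign is orthogonal to every $A'(x_0,h)$. Choose $z_0\in(a,b)$ with $\pi(z_0)\ne0$, and let $f=A(x_0)-e$, where $e=\lambda(t-z_0)^2\pi$.

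For small $\lambda>0$ the sum in $Q$ dominates the integral, so $Q$ is positive definite. By (A3), any best approximation is $A(x_0+h)$ with $|h|\le C\lambda$. At one of the simple roots we have $|A'(x_0,h)|\ge c|h|$, and integration near that root gives

$$\int|e+A'(x_0,h)|-\int|e|=\int\Big(|e+A'(x_0,h)|-\operatorname{sgn}(e)\,\big(e+A'(x_0,h)\big)\Big)\ge \frac{c|h|^2}{\lambda}.$$

The nonlinear remainder is $O(|h|^2)$. Hence $h=0$ when $\lambda$ is small, and (H) holds.

## UNIQUENESS

**THEOREM 1.** *Let $f$ satisfy* (H). *There are a ball $B$ about $x_0$ and a $C^1$ ball $U$ about $f$ such that every $g\in U$ has exactly one critical point $x$ in $B$. The function $Pg=A(x)$ is the unique best approximation to $g$, and $x\to x_0$ as $g\to f$.*

*Proof.* Best approximations exist by (A3). As $g\to f$ they form a minimizing sequence for $f$, and so they tend to $A(x_0)$. By (A3) they eventually have the form $A(x)$ with $x\to x_0$. In view of Lemma 1, it remains to compare critical points.

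Let $x_i$ be critical for $g_i$ with signature $\sigma_i$, $i=1,2$. Here and below put

$$h=x_1-x_2,\qquad u=A(x_1)-A(x_2),\qquad \varphi=g_1-g_2,\qquad e_i=A(x_i)-g_i.$$

Since the sign function is monotone,

$$(\sigma_1-\sigma_2)(u-\varphi)=(\sigma_1-\sigma_2)(e_1-e_2)\ge0.\tag{1}$$

Let $g_i\to f$ in $C^1$ and $x_i\to x_0$. Then $\sigma_i\to\operatorname{sgn}e$ in $L_1$, and criticality gives

$$\int_a^b(\sigma_1-\sigma_2)A'(x_1,k)=-\int_a^b\sigma_2\,[A'(x_1,k)-A'(x_2,k)]=-\int_a^b\operatorname{sgn}(e)A''(x_0,h,k)+o(|h||k|).$$

Fix disjoint closed neighborhoods $J_j$ of the $t_j$ on which $e'\ne0$, and let $D$ be the rest of $[a,b]$. In $J_j$ the function $e_i$ has just one root $\tau_i$, and $\tau_i\to t_j$. By the mean value theorem, $\tau_2-\tau_1=(u-\varphi)(\tau_1)/(e'(t_j)+o(1))$. The contribution of $J_j$ to the integral on the left is $2\operatorname{sgn}e'(t_j)\int_{\tau_1}^{\tau_2}A'(x_1,k)$. Subtracting these contributions, we obtain

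$$\int_D(\sigma_1-\sigma_2)A'(x_1,k)=-Q(h,k)+o(|h||k|)+O(\|\varphi\|\,|k|).\tag{2}$$

This is Wolfe's calculation, confined to the simple roots.

Take $k=h$. Since $u-A'(x_1,h)=O(|h|^2)$ and $\sigma_1-\sigma_2\to0$ in $L_1$, we have, for $B$ and $U$ small enough,

$$\int_D(\sigma_1-\sigma_2)\,u\le-c|h|^2+C\|\varphi\|^2.\tag{3}$$

If $\varphi=0$, then (1) and (3) force $h=0$. ∎

*Remark* 1. Suppose that all roots of $e$ are simple. The set $\{\sigma_1\ne\sigma_2\}$ lies in $\{|e_1|\le|u-\varphi|\}$, so its measure is $O(|h|+\|\varphi\|)$. By (1), the integrand in (3) is at least $-2\|\varphi\|$ there. It follows that $|h|\le C\|\varphi\|$ on a small ball $U$.

## CONTINUITY

From now on we treat two cases together.

**(L)** The function $f$ satisfies (H), $e$ has a multiple root in $[a,b]$, and $U$ is any sufficiently small open $C^1$ ball about $f$.

**(G)** The family consists of the polynomials of degree less than $N$, and $U$ is any open $C^1$ ball about $0$.

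In case (G), $P$ is single valued by Jackson's theorem [11]. Define

$$\Omega_s(\delta)=\sup\{\|Pg_1-Pg_2\|:\ g_1,g_2\in U,\ \|g_1-g_2\|_{C^s}\le\delta\}.$$

**THEOREM 2.** *In cases* (L) *and* (G), *for every integer $s\ge0$,*

$$\Omega_s(\delta)\asymp\delta^{\alpha(s)}\qquad(\delta\to0).$$

*The lower bound remains true if $g_1$ and $g_2$ are required to be polynomials.*

The upper bound rests on the following inequality. Two functions would suffice here, but the next section needs $N+1$.

**LEMMA 3.** *Let $g_0,\dots,g_N\in U$, not necessarily distinct. Put $\kappa=N^2+N+2$ and*

$$w(t)=\max_{i,j}|Pg_i(t)-Pg_j(t)|,\qquad \omega(t)=\max_{i,j}|g_i(t)-g_j(t)|.$$

*Then*

$$\|w\|^2\le C\|\omega\|^2+C\int_{\{w\le\kappa\omega\}}\omega\,dt.\tag{4}$$

*Proof.* Let $e_i=Pg_i-g_i$, let $\sigma_i$ be signatures, and put $\gamma=\max_{i,j}|\sigma_i-\sigma_j|\le2$. At a given $t$, the indices can be ordered so that both $e_i(t)$ and $\sigma_i(t)$ are nondecreasing. All products $(\sigma_i-\sigma_j)(e_i-e_j)$ are nonnegative, and the product for the two extreme indices is at least $\gamma(w-\omega)$. Replacing $e_i-e_j$ by $Pg_i-Pg_j$ changes each product by at most $\gamma\omega$. Therefore

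$$\sum_{i<j}(\sigma_i-\sigma_j)(Pg_i-Pg_j)\ \ge\ \gamma\Big(w-\frac{\kappa\omega}2\Big)\ \ge\ \frac{\gamma w}2-\kappa\omega\,1_{\{w\le\kappa\omega\}}.\tag{5}$$

In case (L), integrate over $D$ and apply (3) to each pair. This gives (4).

In case (G), the left side of (5) has integral zero over $[a,b]$. Put $d=\|w\|$. It suffices to prove that $\int\gamma w\ge cd^2$ whenever $d>0$ and $\|\omega\|\le\theta d/2$, where $\theta$ is a small constant.

Relabel so that $u=Pg_1-Pg_2$ has norm $d$. The set $G=\{|u|>\theta d\}$ consists of at most $N$ intervals, and $|e_1-e_2|\ge\theta d/2$ on it. The number $d$ and the $C^1$ norms of $e_1,e_2,u$ are bounded.

Suppose first that $e_1+e_2$ vanishes at a point of $G$. There $e_1$ and $e_2$ have opposite signs and modulus at least $\theta d/4$. Hence $\gamma=2$ and $|u|\ge\theta d/2$ on an interval of length $cd$, as required.

Otherwise $\tau=\operatorname{sgn}(e_1+e_2)$ is constant on each component of $G$. At each point of $G$ one of $\sigma_1,\sigma_2$ equals $\tau$, so $|\tau-\sigma_1|\le\gamma$. Choose a polynomial $v$ of degree less than $N$ with $\int|v|=1$ and $\tau v\ge0$ on $G$. By Lemma 2,

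$$1=\int_a^b(\operatorname{sgn}v-\sigma_1)\,v\le C\theta^{1/(N-1)}+C\int_G\gamma.$$

For small $\theta$ this gives $\int_G\gamma\ge c$. Thus $\int\gamma w\ge c\theta d\ge c'd^2$. ∎

*Proof of the upper bound in Theorem 2.* Put $d=\|Pg_1-Pg_2\|$ and $\delta=\|\varphi\|_{C^s}\le1$.

(a) *The case $s=0$.* Lemmas 2 and 3 give $d^2\le C\delta^2+C\delta(\delta/d)^{1/(N-1)}$. Hence $d\le C\delta^{N/(2N-1)}$.

(b) *The case $s\ge N-1$ for polynomials.* We apply Jackson's uniqueness argument to two functions at once. Suppose that $e_1-e_2=u-\varphi$ has fewer than $N$ distinct roots. Choose a polynomial $v\ne0$ of degree less than $N$ with $v(e_1-e_2)\ge0$. By (1), $(\sigma_1-\sigma_2)v\ge0$ a.e. Its integral is zero, so $\sigma_1=\sigma_2$ a.e.

Consequently $|e_1+e_2|=|e_1|+|e_2|$, and $e_1+e_2$ also has fewer than $N$ roots. Then $\sigma_1=\operatorname{sgn}(e_1+e_2)$ a.e., and this cannot be orthogonal to all polynomials of degree less than $N$. The contradiction shows that $u$ interpolates $\varphi$ at $N$ points. Newton's interpolation formula now gives $d\le C\|\varphi\|_{C^{N-1}}$.

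(c) *The case $s\ge N-1$ in* (L). Suppose that the last inequality holds on no ball about $f$. Then there is a sequence of pairs $g_1,g_2\to f$ in $C^1$ with $h\ne0$ and $\|\varphi\|_{C^{N-1}}=o(|h|)$. We may assume that $h/|h|\to k$. Then

$$\psi=(u-\varphi)/|h|\ \longrightarrow\ v=A'(x_0,k)\quad\text{in }C^{N-1}.$$

Let $v$ have roots $z_i$ of multiplicities $m_i$, so that $\sum m_i<N$. By Rolle's theorem, $\psi$ eventually has $\mu_i\le m_i$ roots near $z_i$, counting multiplicities, and no others. These roots tend to $z_i$. If $z_i\in(a,b)$, a comparison of signs on its two sides shows that $m_i-\mu_i$ is even.

Define $\tilde v=A'(x_1,\tilde k)$ by $N$ interpolation conditions. It is to have the roots of $\psi$, to have $m_i-\mu_i$ further roots at each $z_i$, and to agree with $v$ at $N-\sum m_i$ fixed points where $v\neq0$. Written in divided differences, these equations converge to a system which is nonsingular by (A2) and has the solution $k$. Hence $\tilde k\to k$, and eventually $\tilde v$ has no other roots.

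It follows that $\tilde v\psi\ge0$, so $(\sigma_1-\sigma_2)\tilde v\ge0$ a.e. by (1). Insert $\tilde k$ in (2), divide by $|h|$ and pass to the limit. We obtain $Q(k,k)\le0$, contrary to (H).

(d) *The case $0<s<N-1$.* We interpolate between the preceding bounds, as is customary for nonlinear operators [12]. For $0<\rho\le1$, extension and convolution with a kernel having vanishing moments give a function $\varphi_\rho$ with

$$\|\varphi_\rho\|_{C^1}\le C\|\varphi\|_{C^1},\qquad\|\varphi-\varphi_\rho\|\le C\rho^s\delta,\qquad\|\varphi_\rho\|_{C^{N-1}}\le C\rho^{s-N+1}\delta.$$

By the first inequality, $g_2+\varphi_\rho$ lies in a ball on which the preceding bounds hold, provided in case (L) that $U$ is small enough. Compare both $g_1$ and $g_2$ with this function, and choose $\rho$ so that $\rho^{2N-1-s}=\delta$. Then

$$d\le C(\rho^s\delta)^{N/(2N-1)}+C\rho^{s-N+1}\delta\le C\rho^N=C\delta^{\alpha(s)}.\qquad∎$$

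All our lower bounds come from one construction. We move the approximation by $\eta$, in a direction which has size only $\eta\rho^{N-1}$ on an interval of length $\rho$. A perturbation of that smaller size can make the error vanish on part of the interval. The signature is free on that part, and this is enough to restore criticality when $\eta\le c\rho^N$.

**LEMMA 4.** *In case* (L), *fix an integer $r\ge1$. There are an interval $I_0$ and positive constants $\rho_0,c_0,R_0$ with the following property.*

*Let $z\in I_0$ and let $L\ge1$ be an integer. Let $\mathcal R\subset(0,\rho_0]$ be a nonempty finite set for which the intervals $W_\rho=(z+\rho,z+2\rho)$ are disjoint. If $r\ne N-1$, assume that $\mathcal R$ has just one element. Suppose that*

$$0<\eta\le c_0\min(\rho^N,\ \rho^{r-N+1}L^{-r})\qquad\text{for all }\rho\in\mathcal R.\tag{6}$$

*Then there is a function $g_1$ such that, for every $\rho\in\mathcal R$ and every set $T$ with at most $L$ points in $W_\rho$, some function $g_2$ satisfies*

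$$g_2=g_1\text{ on }T,\qquad\|Pg_1-Pg_2\|\ge c\eta,\qquad\|g_1-g_2\|_{C^s}\le C_s\,\eta\rho^{N-1}(L/\rho)^s\quad(s\ge0).\tag{7}$$

*Both functions belong to $U\cap C^\infty$ and have $C^r$ norm at most $R_0$.*

*Proof.* The constants $\lambda$, $\rho_0\le 1$, $\Gamma$ and $c_0$ below are fixed in that order.

(a) *A flat piece of the error.* Let $y_1,\dots,y_K$ be the sign changes of $e$. Since $\operatorname{sgn}e$ is orthogonal to the tangent space, (A2) gives $K\ge N$. Let $\pi=\pm\prod(t-y_j)$, with the sign chosen so that $e\pi\ge0$.

Take an interval of small length $\ell$ in $(a,b)$, at distance $\ell$ from the multiple root. Let $0\le\zeta_0\le1$ be a smooth function supported in it, equal to $1$ exactly on its closed middle third $I$, with $\|\zeta_0'\|\le C/\ell$. Because the root is multiple, $\|\zeta_0e\|_{C^1}=O(\ell)$. Choose $\ell$, and then $\nu>0$, so small that

$$\tilde e=(1-\zeta_0)(e+\nu\pi)\quad\text{satisfies}\quad A(x_0)-\tilde e\in U.$$

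The roots of $\tilde e$ are the interval $I$ and the points $y_j\notin I$, which are now simple. Changing the signs of $A$ and $f$ if necessary, we assume that $e>0$ on $I$. Let $I_0$ be the middle third of $I$, and take $\rho_0$ so small that every $W_\rho$ lies in $I$.

Choose smooth functions $\zeta,\zeta_1,\dots,\zeta_N\ge0$ with disjoint supports in small neighborhoods of $I,y_1,\dots,y_N$, equal to $1$ near these sets. For $(x,\beta)$ near $(x_0,0)$, the function

$$A(x)-A(x_0)+\tilde e+\sum_{j=1}^N\beta_j\zeta_j$$

has one root near each of $y_1,\dots,y_K$. Let $\sigma_{x,\beta}$ be the step function obtained from $\operatorname{sgn}e$ by moving its jumps to these roots. Define a linear functional of $k$ by

$$\Phi(x,\beta)(k)=\int_a^b\sigma_{x,\beta}\,A'(x,k).$$

The map $\Phi$ is smooth and $\Phi(x_0,0)=0$. At that point $\partial\Phi/\partial\beta_j$ is the functional $k\mapsto2A'(x_0,k)(y_j)/|\tilde e'(y_j)|$. By (A2), $\Phi(x_0,\cdot)$ is therefore a local diffeomorphism.

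(b) *The function $g_1$.* Fix disjoint closed intervals $H_0<\dots<H_N$ of positive length in $(1,2)$, and the following three functions on $\mathbb R$.

- A step function $\chi$ with values $\pm1$ and jumps in $(1,2)$, equal to $1$ outside $(1,2)$ and to $(-1)^i$ near $H_i$.
- A smooth function $\Theta$, equal to $1$ outside $(1,2)$, with $\chi\Theta\ge0$. It vanishes on the $H_i$, has simple roots at the jumps of $\chi$, and has no other roots.
- A smooth function $\Psi$, supported in $(1,2)$ away from the jumps, with $\chi\Psi\ge0$ and $\Psi=\chi$ near the $H_i$.

For $0<\varepsilon\le1$, the function $\Theta_\varepsilon=\Theta+\varepsilon\Psi$ equals $(-1)^i\varepsilon$ on $H_i$ and satisfies

$$|\Theta_\varepsilon(y)|\ge c\min\{\varepsilon,\ \operatorname{dist}(y,\text{jumps of }\chi)\}.\tag{8}$$

Set $\varepsilon=\Gamma\eta\rho^{N-1-r}$. This number is the same for all $\rho\in\mathcal R$, and $\varepsilon\le\Gamma c_0\le1$ by (6) if $c_0$ is small. Put $\rho_*=\min\mathcal R$ and $m(t)=((t-z)^2+\rho_*^2)^{r/2}$, and define

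$$e_1=\tilde e+\lambda\,\zeta\,m\prod_{\rho\in\mathcal R}\Theta_\varepsilon\Big(\frac{t-z}\rho\Big)+\sum_{j=1}^N\beta_j\zeta_j,\qquad g_1=A(x_0)-e_1.$$

At each point at most one factor of the product differs from $1$. Also $|m^{(j)}|\le C_jm^{1-j/r}$, and $m\asymp\rho^r$ on $W_\rho$. Hence the middle term has $C^r$ norm at most $C\lambda$.

Let $Y\subset\bigcup W_\rho$ be the set where the product is negative. Its measure is at most $2\rho_0$, and for small $\beta$ we have $\operatorname{sgn}e_1=\sigma_{x_0,\beta}-2\cdot1_Y$ a.e. By (a), we can choose $\beta=O(\rho_0)$ so that

$$\Phi(x_0,\beta)(k)=2\int_YA'(x_0,k)\qquad\text{for all }k.\tag{9}$$

Then $x_0$ is critical for $g_1$. For small $\lambda$ and $\rho_0$, the function $g_1$ has bounded $C^r$ norm and lies in $U$ at distance at least $c$ from its boundary. Theorem 1 gives $Pg_1=A(x_0)$.

(c) *Moving the approximation.* By (A2), the map taking $x$ to the derivatives of $A(x)$ at $z$ of orders $0,\dots,N-1$ is invertible near $x_0$, uniformly in $z$. So there is $x\in B$ with $|x-x_0|\asymp\eta$ for which $u=A(x)-A(x_0)$ satisfies

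$$u(z)=\dots=u^{(N-2)}(z)=0,\qquad u^{(N-1)}(z)=\eta.$$

Taylor's formula gives

$$|u(t)|\le C\eta|t-z|^{N-1},\qquad |u^{(j)}|\le C_j\,\eta\rho^{N-1-j}\ \text{ on }W_\rho\quad(j\ge0).\tag{10}$$

We next determine the sign of $e_1+u$. At points outside the $W_\rho$ where $\zeta=1$, we have $e_1\ge\lambda m$, whereas

$$|u|\le C\eta\max(1,\rho_*^{N-1-r})\,m\le Cc_0m.$$

Away from $I$ and the $y_j$, $|e_1|$ is bounded below. Thus, for small $c_0$, $\operatorname{sgn}(e_1+u)=\sigma_{x,\beta}$ a.e. outside the $W_\rho$.

On $W_\rho$ we have $|u|\le C\Gamma^{-1}\varepsilon\rho^r$. By (8), we can fix $\Gamma$ so large that the signs of $e_1+u$ and $e_1$ differ in $W_\rho$ only on a set of measure at most $C\varepsilon\rho$, and both equal $(-1)^i$ on $z+\rho H_i$.

Now fix $\rho\in\mathcal R$. For $k\in\mathbb R^N$ write

$$v=A'(x,k),\qquad\mu(k)=\sup_{W_\rho}|v|,\qquad\Lambda(k)=\int_a^b\operatorname{sgn}(e_1+u)\,v.$$

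By (9), $\Phi(x,\beta)(k)-2\int_Yv=O(\eta|k|)$. The exceptional set in $W_\rho$ contributes $O(\varepsilon\rho\mu(k))$ to $\Lambda(k)$. Other intervals $W_{\rho'}$ are present only when $r=N-1$. In that case $\varepsilon=\Gamma\eta$, and their exceptional sets have total measure $O(\eta)$. Hence

$$|\Lambda(k)|\le C\eta|k|+C\varepsilon\rho\,\mu(k).\tag{11}$$

**CLAIM.** *We have $\mu(k)\ge c\rho^{N-1}|k|$, and there is an index $i$ such that $(-1)^iv\ge c\mu(k)$ throughout $z+\rho H_i$.*

A nonzero polynomial $q$ of degree less than $N$ cannot alternate weakly in sign at $N+1$ points. Therefore $\max_i\min_{H_i}(-1)^iq>0$, and by compactness this quantity is at least $c\max_{[1,2]}|q|$. By Taylor's formula, $v(z+\rho y)=q(y)+O(\rho^N|k|)$ on $[1,2]$, where $\deg q<N$ and, by (A2), $\max_{[1,2]}|q|\ge c\rho^{N-1}|k|$. The claim follows if $\rho_0$ is small.

Together with (6) and (11), the claim gives

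$$|\Lambda(k)|\le Cc_0\,\rho\,\mu(k),\tag{12}$$

with $C$ independent of $c_0$.

(d) *The function $g_2$.* Divide each $z+\rho H_i$ into $2L$ equal intervals. Put a rescaled copy of a fixed smooth cutoff in each one whose interior misses $T$. The sum $\xi$ of these cutoffs satisfies $0\le\xi\le1$ and $\|\xi^{(j)}\|\le C_j(L/\rho)^j$. It vanishes on $T$, and it equals $1$ on a set $F_i\subset z+\rho H_i$ of measure at least $c\rho$, for each $i$. Define

$$g_2=g_1+\xi\,(e_1+u).$$

On the support of $\xi$ we have $e_1=\pm\lambda\varepsilon m$, whose derivative of order $j$ is $O(\eta\rho^{N-1-j})$. With (10), this proves the last inequality in (7). By (6), $\|g_2-g_1\|_{C^r}\le Cc_0$, so $g_2$ lies in $U$ and has bounded $C^r$ norm.

The error $A(x)-g_2=(1-\xi)(e_1+u)$ vanishes on every $F_i$. Let $0\le\tau_i\le1$ be measurable and vanish outside $F_i$. Then

$$\sigma=\operatorname{sgn}(e_1+u)-\sum_i(-1)^i\tau_i$$

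meets the first two requirements for a signature. The third requirement is

$$\sum_i(-1)^i\int\tau_i\,A'(x,k)=\Lambda(k)\qquad\text{for all }k.$$

As the $\tau_i$ vary, the functionals on the left form a compact convex set. Its support function is

$$\sum_i\int_{F_i}\max\{(-1)^iv,\,0\}\ \ge\ c\rho\,\mu(k),$$

where the inequality comes from the claim. If $c_0$ is small, (12) and the separation theorem show that this set contains $\Lambda$. Thus $x$ is critical for $g_2$, and Theorem 1 gives $Pg_2=A(x)$. Hence $\|Pg_1-Pg_2\|=\|u\|\ge c\eta$. ∎

*Proof of the lower bound in Theorem 2.* In case (L), apply Lemma 4 with $r=L=1$, $T=\emptyset$ and $\mathcal R=\{\rho\}$. If $s\le N-1$, take $\eta=c_0\rho^N$. Then

$$\|Pg_1-Pg_2\|\ge c\rho^N,\qquad\|g_1-g_2\|_{C^s}\le C\rho^{2N-1-s},$$

and we let $\rho\to0$. If $s>N-1$, keep $\rho=\rho_0$ and let $\eta\to0$.

Since $P$ is continuous, $g_1$ and $g_2$ may be replaced by polynomials close to them in $C^{s+1}$. Case (G) follows from case (L), Example 1 and the identity $P(\lambda g)=\lambda Pg$. ∎

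Theorem 2 and Remark 1 show exactly when the Lipschitz assertion of [1, Theorem 4] remains true.

**COROLLARY 1.** *Let $N\ge3$ and let $f$ satisfy* (H). *Then $P$ is Lipschitz with respect to the $C^1$ norm on the analytic functions in some $C^1$ neighborhood of $f$ if and only if all roots of $e$ are simple.*

## SAMPLING

Wolfe's interest in second derivatives was partly computational [1, Remark 4]. We now find the limits that the instability above imposes on every deterministic method based on function values.

Fix an integer $r\ge1$. In case (G), let $\mathcal F$ be the unit ball of $C^r$. In case (L), let $\mathcal F=\{g\in U\cap C^r:\|g\|_{C^r}\le R\}$, where $R\ge R_0$ is fixed.

A *method* evaluates $g\in\mathcal F$ at no more than $M$ points and returns a function depending only on the values found. It is *nonadaptive* if the points are fixed in advance, and *adaptive* if each point may depend on the earlier values. Its error is the supremum over $\mathcal F$ of the uniform distance from its output to $Pg$. Let $E_M^{\rm non}$ and $E_M^{\rm ad}$ be the infima of the errors of the two kinds of method. Only evaluations are counted, not arithmetic operations.

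**THEOREM 3.** *In cases* (L) *and* (G), *as $M\to\infty$,*

$$E_M^{\rm non}\asymp\begin{cases}M^{-rN/(2N-1)},&r\le2N-1,\\ M^{-(r-N+1)},&r\ge2N-1,\end{cases}\qquad\quad E_M^{\rm ad}\asymp\begin{cases}M^{-rN/(2N-1-r)},&r<N-1,\\ (M^{-1}\log M)^{r},&r=N-1,\\ M^{-r},&r>N-1.\end{cases}$$

*Proof.* (a) *Lower bounds.* By Example 1 and homogeneity, it suffices to treat case (L). In Lemma 4, let $T$ be the set of points which the method uses for $g_1$. The method gives the same output for $g_2$, so its error is at least $c\eta/2$. We take $\eta$ as large as (6) allows. It remains to choose $z$, $\mathcal R$ and $L$.

For a nonadaptive method, $T$ is known in advance. If $1/M\le\rho\le\rho_0$, averaging over $I_0$ gives a point $z$ for which $W_\rho$ contains at most $L\le CM\rho$ points of $T$. Thus

$$\eta\ge c\min(\rho^N,\ \rho^{1-N}M^{-r}).$$

Take $\rho=M^{-r/(2N-1)}$ if $r\le2N-1$, and $\rho=1/M$ otherwise.

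For an adaptive method, fix any $z\in I_0$. If $r<N-1$, take $L=M$ and $\rho=M^{-r/(2N-1-r)}$. If $r>N-1$, take $L=M$ and $\rho=\rho_0$.

If $r=N-1$, let $\mathcal R$ consist of the powers of $2$ in $[M^{-1/(2N)},\rho_0]$, and let $L=\lceil M/\#\mathcal R\rceil\asymp M/\log M$. For large $M$, the number $\eta=c_0L^{-r}$ satisfies (6). Whatever points the method chooses for $g_1$, one of the intervals $W_\rho$ contains at most $L$ of them.

These choices give all five lower bounds.

(b) *The nonadaptive upper bound.* Sample at $M$ equally spaced points, and return $Pg_1$ for any $g_1\in\mathcal F$ which fits the data. By Rolle's theorem, $\|g-g_1\|_{C^s}\le CM^{s-r}$ for $0\le s\le r$. Apply Theorem 2 with $s=0$ if $r\le2N-1$, and with $s=N-1$ otherwise.

(c) *The adaptive upper bound.* Let a small tolerance $\eta>0$ be given. We maintain a partition of $[a,b]$ into dyadic subintervals, beginning with $[a,b]$ itself, and we sample $g$ at $r$ distinct points in each. Two members of $\mathcal F$ which fit the data then differ by at most $C|J|^r$ on each interval $J$ of the partition.

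Let $X$ be the set of best approximations to the members of $\mathcal F$ which fit the current data, and put

$$\Delta(t)=\sup_{p,q\in X}|p(t)-q(t)|,\qquad d=\|\Delta\|.$$

If $d\le\eta$, stop and return any member of $X$. Otherwise bisect an interval $J$ for which

$$|J|^r>\theta\,\Big(\inf_J\Delta+\eta^{2-1/N}\Big).\tag{13}$$

**CLAIM.** *If the constant $\theta>0$ is small enough, such an interval exists whenever $d>\eta$.*

Fix $p_0=A(y)\in X$, and consider the parameter differences $x-y$ for $A(x)\in X$. As in Auerbach's lemma, choose among them a basis $h_1,\dots,h_n$ of their span whose volume is at least half the supremum. By Cramer's rule, every such difference is a combination of the $h_i$ with coefficients of modulus at most $2$.

Let $p_i=A(y+h_i)$, and choose $g_i\in\mathcal F$ fitting the data with $Pg_i=p_i$ for $0\le i\le n$. Form $w$ and $\omega$ as in Lemma 3. By Lemma 2, $\|w\|\asymp d$. Linearization of $A$ at $y$ gives $\Delta\le C(w+d^2)$ pointwise.

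Suppose that no interval satisfies (13). Since $\eta<d\le C$, we then have

$$\omega\le C\theta\,(w+d^{2-1/N}).$$

In particular $\|\omega\|\le C\theta d$. For small $\theta$, it also follows that $\omega$ and $w$ are at most $C\theta d^{2-1/N}$ on the set $\{w\le\kappa\omega\}$. By Lemma 2, applied to a difference $p_i-p_j$ of norm $\|w\|$, this set has measure at most $Cd^{1/N}$. Now (4) gives

$$d^2\le C\theta^2d^2+C\theta d^2,$$

which is false for small $\theta$. This proves the claim.

By (13), every bisected interval has length at least $c\eta^{(2N-1)/(Nr)}$, so the procedure stops. Just before the last bisection, $X$ contains two members whose difference $u$ has norm greater than $\eta$. Since $X$ only shrinks, $|u|\le\Delta$ at that stage and at all earlier ones. Hence every bisected interval of length $\ell$ meets the set $\{|u|\le\ell^r/\theta\}$. By Lemma 2, the number of such intervals is at most

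$$C\min\Big\{\ell^{-1},\ 1+\ell^{-1}(\ell^r/\eta)^{1/(N-1)}\Big\}.$$

Sum over the dyadic lengths $\ell\ge c\eta^{(2N-1)/(Nr)}$, using the first bound when $\ell^r\ge\eta$ and the second otherwise. The total number of evaluations is at most a constant times

$$\eta^{-(2N-1-r)/(Nr)}\ \ (r<N-1),\qquad\eta^{-1/r}\log(1/\eta)\ \ (r=N-1),\qquad\eta^{-1/r}\ \ (r>N-1).$$

Solving for $\eta$ in terms of $M$ completes the proof. ∎

*Remark* 2. Adaption improves the order for every $N\ge2$ and $r\ge1$. In case (G) the class $\mathcal F$ is convex and symmetric, and for a linear operator on such a class deterministic adaption gains at most a factor of $2$ (see the survey [13]). The least squares polynomial, for instance, is determined to within $O(M^{-r})$ by equally spaced samples. No fixed set of points achieves that order for the best $L_1$ polynomial, and for $r\le N-1$ no adaptive choice does either.
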